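# Ground Truth Inference in Crowdsourcing under an Unknown Copying Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers may agree because they are competent or because they copy. Existing guarantees separate the two by assuming sparse dependence, disjoint groups, many honest workers, or identifiability itself. We study $W$ workers and $C$ classes. On every task, each worker independently either works or copies, possibly with edits, along an unknown acyclic network of arbitrary density that may contain hidden sources. All conditional label probabilities are at least $\delta$. We give a polynomial-time algorithm that learns, from $\tilde O(W^2)$ unlabeled tasks, a weighted vote with error at most $2C\exp(-\delta S/256)$. Here $S$ measures the original work in the crowd and must exceed a threshold that does not depend on $W$. The order of the exponent cannot be improved, even if the network is known. No gold labels are needed unless a hidden source is heavily copied. With a bounded number of such sources, a constant number of gold labels suffices. The main tool is a Friedgut–Kalai–Naor theorem for copying networks, with a degree-six sum-of-squares proof. We also show that the joint laws of pairs and triples of workers cannot support any such guarantee.

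**Keywords:** collusion, crowdsourcing, Dawid–Skene model, identifiability, sum of squares

## 1. Introduction

Methods that aggregate crowdsourced labels treat agreement as evidence of accuracy. For conditionally independent workers this is well justified: the model of Dawid and Skene (1979) can be learned efficiently, and the labeling error decays exponentially in the collective ability of the crowd (Zhang et al., 2016; Gao et al., 2016). Copying breaks the argument, since followers of an uninformed leader can agree as often as experts do.

Song et al. (2021) identified three difficulties. Workers collude on only some tasks, their agreement is confounded with expertise, and their partners change from task to task. Their method, PROCAP, estimates a collusion probability for each pair of workers. Its theory assumes that the parameters are identifiable, and it does not bound the error of the inferred labels. This leaves the basic question open. If everyone may copy, from changing partners, do the labels still reveal the truth?

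We show that they do, provided that workers make their copying decisions independently. Every pair of workers may collude, and one worker may be copied by all the others on most tasks. We need no knowledge of the network or its order, no bound on the degrees of workers, and no genericity assumption. Our main result, Theorem 3, gives polynomial running time and an error exponent of optimal order. To our knowledge, it is the first such guarantee for unknown copying networks of unbounded degree.

The method rests on a characterization of the truth. Call a score *additive* if it is a sum of functions of single labels. In an informative crowd, every function of the truth is nearly additive, and hence so is its square. Functions of one worker's label also have this property. We prove that, apart from hidden sources, a copying network creates no other examples. The proof has low degree, so the truth can be found by convex programming.

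Section 2 gives the model. Sections 3 and 4 develop the characterization, Section 5 presents the algorithm, and Section 6 states its guarantees. Section 7 compares earlier work, Section 8 gives three impossibility results, and Section 9 concludes. The theorems are proved in the appendices.

## 2. Setup

Tasks are independent and identically distributed, with labels in $\mathcal C=\{1,\dots,C\}$. A *copying network* has nodes $0,1,\dots,N$. Node $0$ carries the true label $L_0=Y$, with $\Pr(Y=y)=m_y$. A set $\mathcal W$ of $W$ other nodes are the *workers*, whose labels $L$ are observed on every task. The remaining nodes are *hidden sources*.

On each task, node $i\ge1$ independently selects a parent $k<i$ with probability $c_{ik}$. It then draws its label from row $L_k$ of a stochastic matrix $\boldsymbol a_{ik}$. Thus

$$\Pr(L_i=l\mid L_0,\dots,L_{i-1})=\sum_{k<i}c_{ik}[\boldsymbol a_{ik}]_{L_k,l}.\tag{1}$$

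Selecting node $0$ means working alone with confusion matrix $\boldsymbol a_{i0}$. For $k\ge1$, the choice $\boldsymbol a_{ik}=I$ is verbatim copying, and other matrices describe disguised or contrary copying. We make one regularity assumption throughout.

**Regularity.** Every $m_y$, and every value of (1), is at least $\delta>0$.

This holds if $c_{i0}[\boldsymbol a_{i0}]_{y,l}\ge\delta$ and $m_y\ge\delta$ for all $i,y,l$, which is a quantitative analogue of the regularity condition of Song et al. (2021).

Fix $\Delta\ge1$. A hidden source $h$ is *large* if $\sum_i c_{ih}^2>\Delta$, and *small* otherwise. We let $r$ bound the number of large sources. The number of small sources is unrestricted, as is the number of followers of any worker. The requester knows $\delta,\Delta,r$ and nothing else about the network.

Plagiarism and spam accounts are edges between workers. The agreed answer of a team, or the output of a shared language model, is a hidden source. Mutual copying is represented by treating drafts as hidden sources from which the final answers are copied. If these copying probabilities are symmetric, every draft is small, however dense the network is.

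Let $F\subset\mathbb R^C$ be the vectors with zero sum, with Euclidean norm $|\cdot|$. For $u\in F^{N+1}$, put $(Du)_i=u_i-\sum_{k<i}c_{ik}\boldsymbol a_{ik}^\top u_k$. The *information* of the crowd is

$$S=\min\Big\{\sum_{i\ge1}|(Du)_i|^2:\ |u_0|=1,\ u_i=0\text{ for }i\in\mathcal W\Big\}.$$

Without hidden sources, $S=\min_{|u_0|=1}\sum_i c_{i0}^2|\boldsymbol a_{i0}^\top u_0|^2$. For binary labels this is

$$S=\sum_{i\in\mathcal W}c_{i0}^2\big([\boldsymbol a_{i0}]_{1,1}+[\boldsymbol a_{i0}]_{2,2}-1\big)^2,$$

which depends only on how often and how well the workers do their own work.

Put $B=C(r+1)\Delta/\delta$. We write $x\lesssim y$ if $x\le B^{O(1)}y$ with an absolute exponent. No such factor depends on $W$ or $N$.

## 3. Separating Collusion from Competence

### 3.1 Additive Scores

Let $X_k(f)=f(L_k)-\mathbb Ef(L_k)$ and $V_k=\{X_k(f):f\in F\}$. The additive scores form the space $\bar V=\sum_{k=0}^N V_k$, and the observable ones form $V=\sum_{k\in\mathcal W}V_k$. Norms $\|\cdot\|$, distances and projections are taken in $L^2$.

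Lemma 6 shows that

$$\frac{\delta}{1+S}\le\max_{|f|=1}\operatorname{dist}(X_0(f),V)^2\le\frac1S.\tag{2}$$

Thus $S$ is large exactly when least squares, given unlimited gold labels, would predict the truth accurately.

### 3.2 Scores with Additive Squares

For $Z\in\bar V$, define

$$\nu(Z)=\|Z\|^2,\qquad s_k(Z)=\operatorname{dist}(Z,V_k)^2,\qquad q(Z)=\operatorname{dist}(Z^2,\mathbb R+\bar V)^2.$$

We look for $Z\in V$ with $\nu$ near one, $q$ small, and $s_k$ bounded away from zero for every worker $k$. By (2), approximations to functions of $Y$ are natural solutions. We must show that copying creates no others.

### 3.3 Convex Relaxation

The functions $\nu$ and $s_k$ are quadratic in $Z$, and $q$ is quartic. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six in the coordinates of $Z$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le3$.

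It *satisfies* a quadratic inequality $g\ge0$ if $\tilde{\mathbb E}[p^2g]\ge0$ whenever $\deg p\le2$. These are semidefinite constraints of polynomial size. Evaluation at a point is a pseudo-expectation, and every pseudo-expectation obeys the Cauchy–Schwarz inequality.

## 4. Theoretical Properties

The first theorem says that a score with a nearly additive square is nearly a function of one node.

**Theorem 1 (Rigidity of additive squares)** *In every regular copying network, each $Z\in\bar V$ with $\|Z\|=1$ satisfies $\min_k s_k(Z)\lesssim\sqrt{q(Z)}$.*

No weak-dependence condition is imposed, and the covariance matrix of the labels may be arbitrarily ill-conditioned. The algorithm needs the following stronger form.

**Theorem 2 (Rigidity of the relaxation)** *Let $\tilde{\mathbb E}$ be a pseudo-expectation on a subspace of $\bar V$ that satisfies $1/2\le\nu\le2$ and has $\tilde{\mathbb E}q\le\eta\le1$. Let $s$ be a quadratic form with $0\le s\le\nu$. If $\Lambda\ge1$ and $\tilde{\mathbb E}$ satisfies $s\le\Lambda s_k$ for every node $k$, then*

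$$\tilde{\mathbb E}s\lesssim\Lambda\sqrt\eta.$$

We will take $s$ to be the squared distance from the span of the functions of the truth and of the large sources. Every feasible point of the relaxation then lies close to this low-dimensional space.

## 5. Algorithm

Set $\eta=B^{-A}$ for a sufficiently large absolute constant $A$, and put

$$\lambda=\eta^{1/4},\qquad d=(r+1)(C-1),\qquad R=\lceil\log_2(CW)\rceil+1.$$

Split the $T$ unlabeled tasks into $R+2$ equal batches.

### 5.1 Finding a Subspace

On the first batch, let $\hat\nu(Z)$ be the sample variance of $Z\in V$. Let $\hat s_k(Z)$ be the mean squared residual when $Z$ is regressed on the indicators of $L_k$. Let $\hat q(Z)$ be the mean squared residual when $Z^2$ is regressed on the indicators of all workers' labels. None of these changes when a constant is added to $Z$. All can be computed from the joint frequency tables of four workers.

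Write $z$ for the coordinates of $Z$ in a $\hat\nu$-orthonormal basis. Maximize

$$\log\det\big(\lambda I+\tilde{\mathbb E}[zz^\top]\big)$$

to additive accuracy one, over pseudo-expectations on $V$ subject to

$$\tfrac23\le\hat\nu\le\tfrac32,\qquad \hat s_k\ge\delta/2\quad(k\in\mathcal W),\qquad\tilde{\mathbb E}\hat q\le\eta.\tag{3}$$

Let $M\subset V$ be the span of the top $d$ eigenvectors of $\tilde{\mathbb E}[zz^\top]$.

### 5.2 Finding an Initial Classifier

If $r\ge1$, regress each $\mathbf 1\{Y=y\}$ on $\mathbb R+M$ using the gold tasks. Classify by the largest fitted value.

If $r=0$, map each task to $x(L)\in\mathbb R^{C-1}$ by evaluating a $\hat\nu$-orthonormal basis of $M$. Call a point of the second batch *dense* if at least a fraction $\delta/2$ of that batch lies within distance $1/10$ of it. Take a maximal $1/2$-separated set of dense points as centers. Classify by the nearest center.

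### 5.3 Refining the Classifier

For each of the remaining $R$ batches, label the batch with the current classifier $g$ and regress $\mathbf 1\{g(L)=y\}$ on $\mathbb R+V$. If the fitted functions are $\hat U_y$, replace $g$ by the weighted vote $\arg\max_y\hat U_y$.

## 6. Ground Truth Inference and Collusion Detection

**Theorem 3 (Ground truth inference)** *There is $K=B^{O(1)}$ with the following property. Let $\gamma\in(0,1)$, and suppose that*

$$S\ge K,\qquad T\ge K\gamma^{-1}W^2\log^2W.$$

*If $r\ge1$, suppose also that $\lceil K/\gamma\rceil$ further random tasks have gold labels. The algorithm runs in time polynomial in $T$. With probability at least $1-\gamma$, its output satisfies, on a new task,*

$$\Pr(g(L)\ne Y)\le2C\exp(-\delta S/256).$$

*If $r=0$, no gold labels are used, and the bound holds up to a permutation of the classes.*

The degree of the running time is absolute. The permutation is unavoidable even for independent workers. The next theorem shows that knowing the network would improve the exponent by at most a factor depending on $\delta$.

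**Theorem 4 (Oracle lower bound)** *Suppose there are no hidden sources, and either $C=2$ or every $\boldsymbol a_{i0}$ has constant diagonal and constant off-diagonal entries. Then every classifier, including one that knows all parameters, has error at least $(\delta/2)\exp(-2S/\delta)$.*

For fixed $B$ and these networks, information of order $\log n$ is therefore necessary and sufficient to label $n$ new tasks without a mistake.

We turn to collusion detection. Following the selected parents from a worker gives a chain that ends at node $0$. Workers $i\ne j$ *collude* on a task if their chains share a node other than $0$. Let $H_{ij}$ be the probability of this event, in analogy with Song et al. (2021). Define the excess agreement

$$\kappa_{ij}=\Pr(L_i=L_j)-\sum_{y,l}m_y\Pr(L_i=l\mid Y=y)\Pr(L_j=l\mid Y=y).$$

**Theorem 5 (Collusion detection)** *Under the assumptions of Theorem 3, label $n$ further tasks by $g$. With probability at least $1-2\gamma$, the plug-in estimates of all $m_y$, $\Pr(L_i=l\mid Y=y)$ and $\kappa_{ij}$ have error at most*

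$$\zeta=B^{O(1)}\Big(\sqrt{\log(W/\gamma)/n}+e^{-\delta S/256}\Big),$$

*up to the same permutation. If copying is verbatim, then $\delta H_{ij}\le\kappa_{ij}\le H_{ij}$. The rule $\hat\kappa_{ij}>\zeta$ then reports no pair with $H_{ij}=0$ and every pair with $H_{ij}>2\zeta/\delta$.*

The exact value of $H_{ij}$ need not be identifiable, even from gold labels (Scenario 3 in Section 8).

## 7. Related Work

Probabilistic copying between sources was studied by Dong et al. (2009, 2010), who developed Bayesian detection procedures. Our model follows their idea, and (1) has the form of the mixture transition model of Raftery (1985). Recently, Berti-Equille (2026) evaluated methods that discount correlated agents, and Balasubramanian et al. (2026) derived Bayes rules and separation results for judges with Ising dependence.

The learning guarantees we know of restrict the pattern of dependence. Parisi et al. (2014) analyze one cartel, and Jaffe et al. (2016) treat disjoint groups. Varma et al. (2019) recover a dependency graph of degree $d_0$, under an identifiability condition that requires at least order $d_0^2$ sources. Gordon et al. (2023) identify mixtures of Bayesian networks on a known sparse graph. For an unknown graph, Mazaheri et al. (2026) obtain generic identifiability from order $d_0^3\log C$ variables, using $W^{O(d_0^2\log C)}$ rank tests.

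The last two results allow general conditional probabilities and give exact identification. Ours uses the form (1) and leaves an exponentially small error. In return, it holds for every regular network with $S\ge K$, including complete graphs, in polynomial time.

Work on adversarial crowds allows arbitrary behavior by some workers but requires many others to be honest (Steinhardt et al., 2016; Kleindessner and Awasthi, 2018; Ma and Olshevsky, 2020). In our setting there may be no conditionally independent pair of workers.

Theorem 1 descends from the theorem of Friedgut et al. (2002) on the Boolean cube. Versions are known for other independent variables (Rubinstein and Safra, 2015), slices (Filmus, 2014) and high-dimensional expanders (Dikstein et al., 2018). Buhai et al. (2026) give a degree-four sum-of-squares proof on the cube and use it to recover latent coordinates.

Several of our tools are borrowed. Examining the off-diagonal part of a square is the standard approach on the cube (O'Donnell, 2014). Tracing labels backward is voter-model duality (Holley and Liggett, 1975). Turning a low-degree proof into an algorithm follows Barak et al. (2014). The determinant objective comes from optimal design (Kiefer and Wolfowitz, 1960), and the refinement resembles Lloyd's algorithm (Lu and Zhou, 2016). The main new step is the contraction identity (11), which replaces independence.

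## 8. Limits of Inference

In this section labels are $\pm1$ and $Y$ is uniform.

**Scenario 1: pairs and triples are not enough**

*For every $S_0$ and $\epsilon>0$, there is a finite family of networks with $\delta=1/3$, $S\ge S_0$ and no hidden sources, in which every three workers have the same joint law throughout the family. Every classifier has error at least $1/2-\epsilon$ on some member, even up to permutation.*

Let $\theta_i=1/(3\sqrt i)$ for $i\le n$, with $n$ so large that $\sum_i\theta_i^2\ge S_0$. In an *honest block*, $n$ workers are conditionally independent with $\mathbb E[L_i\mid Y]=\theta_iY$. In a *copying block*, worker $i$ copies worker $k<i$ of that block with probability

$$c_{ik}=\frac{\theta_i\theta_k}{(1-\theta_k^2)(1+\sigma_i)},\qquad\sigma_i=\sum_{j<i}\frac{\theta_j^2}{1-\theta_j^2},$$

and otherwise flips a fair coin. These probabilities sum to at most $1/4$. By induction, for $j<i$,

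$$\mathbb EL_iL_j=\theta_j\sum_{1\le k<i}c_{ik}\theta_k+c_{ij}(1-\theta_j^2)=\theta_i\theta_j.$$

Odd moments vanish by symmetry, so the two kinds of block have the same moments through order three.

Take $J$ independent blocks, and let only block $b$ be honest in network $b$. Let $Q$ be the law of a copying block, and $P_\pm$ the conditional laws of an honest block. The function $\psi=(P_+-P_-)/(2Q)$ has mean zero under $Q$. Its copies $\psi_b$ on different blocks are therefore orthogonal under $Q^{\otimes J}$. Since $\mathbb E_b[Yg]=\mathbb E_{Q^{\otimes J}}[\psi_bg]$, Bessel's inequality gives

$$\sum_{b=1}^J(\mathbb E_b[Yg])^2\le\mathbb E_Q\psi^2.$$

Taking $J$ large proves the claim. The population objective of PROCAP is the same on all these networks, whereas Theorem 3 applies to each of them when $S_0\ge K$.

**Scenario 2: a large source, or coordinated decisions**

Take two equal groups. In the first, workers independently report $Y$ with probability $1/2$ and otherwise guess. The second group does the same with an independent hidden fair bit $Y'$. Exchanging the roles of the groups preserves the law of the labels. The errors of any classifier against $Y$ and against $Y'$ sum to at least $1/2$, even up to permutation. Gold labels therefore cannot be omitted when $r=1$, however large $S$ is.

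The second group can produce the same law without a hidden source. On each task, every member joins a coalition with probability $1/2$, and the coalition submits the coin flip of its first member. Independence of the copying decisions therefore cannot simply be dropped. This version satisfies the colluding, non-colluding and regularity assumptions of Song et al. (2021), so those assumptions do not imply identifiability up to permutation.

**Scenario 3: the direction of copying**

Suppose worker 1 has accuracy $3/4$, and worker 2 copies worker 1 with probability $1/2$ and otherwise guesses. Alternatively, suppose worker 2 has accuracy $5/8$, and worker 1 copies worker 2 with probability $2/5$ and otherwise works with accuracy $5/6$. In both cases, given either class, the workers are correct with probabilities $3/4$ and $5/8$, and jointly with probability $9/16$. The laws of $(Y,L_1,L_2)$ coincide, but $H_{12}$ is $1/2$ in one and $2/5$ in the other.

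## 9. Conclusions and Future Work

Independent copying cannot hide the truth from a sufficiently informative crowd. It can imitate competence in all statistics of order at most three, but fourth-order statistics separate the two in polynomial time.

The result is theoretical. The threshold $K$ is large, and a degree-six relaxation is impractical, so a faster method would be valuable. We have not determined the best constant in the exponent or proved exact parameter consistency at fixed $S$. Sparse task assignments and limited coordination among workers also remain open.

## Appendix A. Preliminaries

Functions on $\mathcal C$ are taken modulo constants and represented in $F$. A stochastic matrix acts on $F$ by multiplication followed by centering. The adjoint of this action is the transpose.

### A.1 Innovations

Let $\mathfrak F_k=\sigma(L_0,\dots,L_k)$, with $\mathfrak F_{-1}$ trivial, and put

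$$\varepsilon_k(f)=f(L_k)-\mathbb E[f(L_k)\mid\mathfrak F_{k-1}]=X_k(f)-\sum_{j<k}c_{kj}X_j(\boldsymbol a_{kj}f).$$

For $f\in F$, regularity places both the conditional and the unconditional variance of $f(L_k)$ in $[\delta|f|^2,|f|^2]$. By triangularity and martingale orthogonality, each $Z\in\bar V$ has unique representations

$$Z=\sum_kX_k(f_k)=\sum_k\varepsilon_k(\alpha_k),\qquad (f_k)=D^\top\alpha,\qquad\delta|\alpha|^2\le\|Z\|^2\le|\alpha|^2.\tag{4}$$

The $k$th increment has conditional range at most $\sqrt2|\alpha_k|$. The Azuma–Hoeffding inequality gives

$$\Pr(|Z|\ge x)\le2\exp(-\delta x^2/\|Z\|^2).\tag{5}$$

In particular, $\|U\|_4\lesssim\|U\|$ for $U\in\mathbb R+\bar V$.

**Lemma 6 (Approximation and separation)**

*(a) We have $S\le CW$, and (2) holds.*

*(b) If $h$ is a small source, then $\nu\lesssim s_h$ on $V$.*

*(c) If $k\in\mathcal W$, then $s_k\ge2\delta\nu$ on $V_0$.*

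**Proof.** (a) Fix a unit $u_0$, set $u=0$ on workers, and solve $(Du)_h=0$ recursively on hidden sources. Transposed stochastic matrices contract the $\ell_1$ norm, so $|(Du)_i|\le\sqrt C$ for each worker. Hence $S\le CW$.

Suppose $S>0$. For $u$ vanishing on workers, the map $((Du)_i)_{i\ge1}\mapsto-\langle u_0,f\rangle$ is well defined and has norm at most $|f|/\sqrt S$. Represent it by a vector $\alpha$ of that norm, with $\alpha_0=0$. Then $D^\top\alpha$ equals $-f$ at node $0$ and vanishes on hidden sources. By (4),

$$Z_f:=X_0(f)+\sum_i\varepsilon_i(\alpha_i)\in V,\qquad\|Z_f-X_0(f)\|\le|f|/\sqrt S.\tag{6}$$

For the lower bound, let $u$ attain $S$. For $Z\in V$, let $\alpha$ be the innovation coefficients of $X_0(u_0)-Z$. Then $1=\langle u,D^\top\alpha\rangle\le\sqrt{1+S}\,|\alpha|$, and (4) applies.

(b) Let $Z\in V$, and let $\alpha$ be the coefficients of $X_h(f)-Z$. Take $u_h=f$ and $u=0$ elsewhere. Then $|f|^2=\langle Du,\alpha\rangle\le\sqrt{1+C\Delta}\,|f||\alpha|$. Thus $\|Z\|\le\|Z-X_h(f)\|+|f|\lesssim\|Z-X_h(f)\|$.

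(c) Since $\Pr(Y=y,L_k=l)\ge\delta m_y$, all functions $f,f'$ satisfy $\mathbb E(f(Y)-f'(L_k))^2\ge C\delta\operatorname{Var}f(Y)$. ∎

### A.2 Paths and First Meetings

Subtract from each column of $c_{ik}\boldsymbol a_{ik}$ its smallest entry. The result has the form $p_{ik}A_{ik}$ with $A_{ik}$ stochastic, and it acts on $F$ as $c_{ik}\boldsymbol a_{ik}$ does. For each label, the subtracted entries sum over $k$ to the minimum of (1). Hence $\sum_kp_{ik}\le1-\delta$.

Regard $p$ as the transition matrix of a killed random walk on decreasing nodes. The *weight* of a path is the product of its $p$'s. Its *operator* is its weight times the composition of its $A$'s, with the first step acting first. Let $G_{kj}$ be the sum of the operators of all paths from $k$ to $j$, so that $G_{kk}=I$. Iterating the definition of $\varepsilon_k$ gives

$$X_k(f)=\sum_j\varepsilon_j(G_{kj}f).$$

We say that an operator has *mass* $\mu$ if it is a nonnegative combination of tensor products of stochastic matrices, with coefficients summing to $\mu$.

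Let $M^v_{kh}$ be the sum of the tensor products of path operators over pairs of paths, from $k$ and from $h$ to $v$, that share only $v$. Splitting a pair of paths at its largest common node gives

$$G_{kj}\otimes G_{hj}=\sum_v(G_{vj}\otimes G_{vj})M^v_{kh}.\tag{7}$$

We have $M^v_{kk}=\mathbf 1\{v=k\}I$. The masses of $M^v_{kh}$ sum over $v$ to the probability that two independent walks from $k$ and $h$ intersect. For $k\ne h$ this is at most $1-\delta$, because the walk from the larger node may be killed immediately.

Define operators on families of tensors $t_k\in F\otimes F$ by

$$(\mathcal Gt)_j=\sum_k(G_{kj}\otimes G_{kj})t_k,\qquad(\mathcal Nt)_v=\sum_{k,h,h'}p_{kh}p_{kh'}M^v_{hh'}(A_{kh}\otimes A_{kh'})t_k.$$

Expanding the first step of both paths and using (7) yields $\mathcal G=I+\mathcal G\mathcal N$. Therefore

$$\mathcal G^{-1}=I-\mathcal N,\tag{8}$$

and each block column of $\mathcal N$ has total mass at most one.

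### A.3 Decomposing a Square

Let $\Theta=(\Theta_{ij})$ be a symmetric array, meaning that $\Theta_{ji}\in F\otimes F$ is the transpose of $\Theta_{ij}$. Put $Q(\Theta)=\sum_{i,j}(\varepsilon_i\otimes\varepsilon_j)(\Theta_{ij})$. For $\Theta_{ij}=\alpha_i\otimes\alpha_j$, this is $Z^2$. Define

$$t=\mathcal G^{-1}\big((\Theta_{jj})_j\big),\qquad\Gamma_{ij}=\Theta_{ij}-\sum_k(G_{ki}\otimes G_{kj})t_k.\tag{9}$$

Since $\mathcal G$ commutes with transposition, the $t_k$ and the array $\Gamma$ are symmetric. Also $\Gamma_{jj}=0$. Write $|\Gamma|^2=\sum_{i,j}|\Gamma_{ij}|^2$.

**Lemma 7 (Quadratic scores)**

*(a) $\operatorname{dist}(Q(\Theta),\mathbb R+\bar V)^2\ge2\delta^2|\Gamma|^2$.*

*(b) Every $P=Q(\Theta)+U$ with $U\in\mathbb R+\bar V$ satisfies $\|P\|_4\lesssim\|P\|$.*

**Proof.** The difference $Q(\Theta)-Q(\Gamma)=\sum_k(X_k\otimes X_k)(t_k)$ is a sum of functions of single nodes. Thus, for some constant $c$ and deterministic $v_j\in F$,

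$$P=c+\sum_j\varepsilon_j(\xi_j),\qquad\xi_j=v_j+2\sum_{i<j}(\varepsilon_i\otimes I)(\Gamma_{ij}).$$

Each $\xi_j$ is $\mathfrak F_{j-1}$-measurable. Applying martingale orthogonality twice gives

$$\|P\|^2\ge c^2+\delta\sum_j\mathbb E|\xi_j|^2\ge4\delta^2\sum_{i<j}|\Gamma_{ij}|^2,$$

which proves (a). The coordinates of $\xi_j$ lie in $\mathbb R+\bar V$. Burkholder's inequality and (5) give

$$\|P-c\|_4^2\lesssim\Big\|\sum_j\varepsilon_j(\xi_j)^2\Big\|\le2\sum_j\big\||\xi_j|^2\big\|\lesssim\sum_j\mathbb E|\xi_j|^2\lesssim\|P\|^2.\qquad∎$$

## Appendix B. Proof of Theorems 1 and 2

Take $\Theta_{ij}=\alpha_i\otimes\alpha_j$ in (9). The entries of $\Theta$, $t$ and $\Gamma$ are then quadratic polynomials in $Z$. Lemma 7(a) compares two quadratic forms in $\Theta$, so $q-2\delta^2|\Gamma|^2$ is a sum of squares. Together with (4) and the constraint $\nu\le2$, this gives

$$\tilde{\mathbb E}|\Gamma|^2\lesssim\eta,\quad\tilde{\mathbb E}[|\alpha|^2|\Gamma|^2]\lesssim\eta,\quad\tilde{\mathbb E}|\alpha|^2\lesssim1,\quad\tilde{\mathbb E}|\Theta|^2=\tilde{\mathbb E}|\alpha|^4\lesssim1.\tag{10}$$

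### B.1 A Seminorm

For a quartic polynomial $p$, define

$$[\![p]\!]=\sup\{|\tilde{\mathbb E}[p\varphi]|:\ \varphi\text{ a quadratic form},\ 0\le\varphi\le\nu\}.$$

Both $\varphi$ and $\nu-\varphi$ are sums of squares. For quadratic $a,b$ and linear $x,x'$, Cauchy–Schwarz therefore gives

$$[\![ab]\!]\le2(\tilde{\mathbb E}a^2)^{1/2}(\tilde{\mathbb E}b^2)^{1/2},\qquad[\![xx'b]\!]\le2(\tilde{\mathbb E}x^2)^{1/2}(\tilde{\mathbb E}[x'^2b^2])^{1/2}.$$

The first bound uses the positive semidefinite form $(a,b)\mapsto\tilde{\mathbb E}[ab\varphi]$. The second uses the factorization $(x\varphi)(x'b)$.

For a tensor of quartics in $F^{\otimes n}$, with $n\le4$, let $[\![\cdot]\!]$ be the largest seminorm of a contraction with $\bigotimes_{j=1}^n(e_{l_j}-e_{l'_j})$. For a stochastic matrix $A$,

$$A^\top(e_l-e_{l'})=\sum_{y,y'}A_{ly}A_{l'y'}(e_y-e_{y'})$$

is a convex combination of such differences. An operator of mass $\mu$ therefore multiplies the seminorm by at most $\mu$. Permuting tensor slots preserves it. Since the differences span $F$, a linear functional of norm $\lesssim1$ multiplies it by a factor $\lesssim1$.

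### B.2 The Contraction

We first show that $J_{kh}=t_k\otimes t_h$ is small off the diagonal. Let $\omega$ exchange the second and third slots. Because $\Theta$ has rank one,

$$\Theta_{ii}\otimes\Theta_{jj}=\omega(\Theta_{ij}\otimes\Theta_{ij}).$$

The left side is $((\mathcal G\otimes\mathcal G)J)_{ij}$. By (9), the right side is

$$\sum_{k,h}(G_{ki}\otimes G_{hi}\otimes G_{kj}\otimes G_{hj})\,\omega J_{kh}+E_{ij},$$

where $E_{ij}=\omega(\Gamma_{ij}\otimes\Theta_{ij}+\Theta_{ij}\otimes\Gamma_{ij}-\Gamma_{ij}\otimes\Gamma_{ij})$. Apply (7) to the first two slots and to the last two, and then invert $\mathcal G\otimes\mathcal G$. This gives the exact identity

$$J_{vw}=\sum_{k,h}(M^v_{kh}\otimes M^w_{kh})\,\omega J_{kh}+\big((\mathcal G^{-1}\otimes\mathcal G^{-1})E\big)_{vw}.\tag{11}$$

For $v\ne w$, the terms with $k=h$ vanish. For $k\ne h$, the masses of $M^v_{kh}\otimes M^w_{kh}$ sum over $v,w$ to at most $(1-\delta)^2$. Summing (11) and using (8), we obtain

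$$\sum_{v\ne w}[\![J_{vw}]\!]\le(1-\delta)^2\sum_{k\ne h}[\![J_{kh}]\!]+4\sum_{i,j}[\![E_{ij}]\!].$$

By the first bound in B.1, Cauchy–Schwarz over $(i,j)$, and (10), the last sum is $\lesssim\sqrt\eta$. Hence

$$\sum_{k\ne h}[\![t_k\otimes t_h]\!]\lesssim\sqrt\eta.\tag{12}$$

### B.3 Completing the Proof

Identify arrays with tensors over $\bar V$ through the maps $\varepsilon_i$, and regard these tensors as operators on the Euclidean space $\bar V$. Then (9) reads

$$Z\otimes Z=\sum_kT_k+\Gamma,$$

where $T_k\in V_k\otimes V_k$ is the image of $t_k$. Innovations at distinct nodes are orthogonal and $\Gamma_{jj}=0$, so $\operatorname{tr}\Gamma=0$. With $\tau_k=\operatorname{tr}T_k$, we have $\nu=\sum_k\tau_k$.

Let $\Pi_k$ be the projection onto $V_k$, and put $b_k=\operatorname{tr}(\Pi_k\Gamma)$. Since $(I-\Pi_k)T_k=0$,

$$\tau_ks_k=\sum_{h\ne k}\tau_k\operatorname{tr}((I-\Pi_k)T_h)-\tau_kb_k.$$

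Each term of the sum is a functional of $t_k\otimes t_h$ of norm $\lesssim1$, so these terms are controlled by (12).

By (4), the Hilbert–Schmidt norm of the operator $\Gamma$ is at most $|\Gamma|$. Thus $b_k^2\le C|\Gamma|^2$ as quadratic forms in $\Gamma$. Using (8), the second bound in B.1, and (10),

$$\sum_k[\![\tau_kb_k]\!]\lesssim\sum_j\max_k[\![\Theta_{jj}b_k]\!]\lesssim\sum_j(\tilde{\mathbb E}|\alpha_j|^2)^{1/2}\big(\tilde{\mathbb E}[|\alpha_j|^2|\Gamma|^2]\big)^{1/2}\lesssim\sqrt\eta.$$

It follows that $\sum_k[\![\tau_ks_k]\!]\lesssim\sqrt\eta$. Equation (12) also gives $\sum_{k\ne h}[\![\tau_k\tau_h]\!]\lesssim\sqrt\eta$. Since $0\le s_k\le\nu$,

$$\sum_k\tilde{\mathbb E}[\tau_k^2s_k]=\sum_k\tilde{\mathbb E}[\tau_ks_k\nu]-\sum_{k\ne h}\tilde{\mathbb E}[\tau_k\tau_hs_k]\lesssim\sqrt\eta.$$

Finally, use the constraint $\nu\ge1/2$ twice, and the constraints $s\le\Lambda s_k$ with multipliers $\tau_k^2$:

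$$\tfrac14\tilde{\mathbb E}s\le\tilde{\mathbb E}[\nu^2s]\le\Lambda\sum_k\tilde{\mathbb E}[\tau_k^2s_k]+\sum_{k\ne h}[\![\tau_k\tau_h]\!]\lesssim\Lambda\sqrt\eta.$$

This proves Theorem 2. Theorem 1 is trivial if $q(Z)>1$. Otherwise, apply Theorem 2 to evaluation at $Z$, with $s=(\min_ks_k(Z))\,\nu$ and $\Lambda=1$. ∎

## Appendix C. Proof of Theorem 3

We choose $A$ large first, and then take $K$ to be a sufficiently large power of $1/\eta$. The factors hidden by $\lesssim$ depend on neither choice. Since $K\le S\le CW$, we have $R=O(\log W)$. Each batch therefore has size $n=\Omega(KW^2R/\gamma)$.

### C.1 Sampling Bounds

**Lemma 8 (Least squares)** *Fix a subspace $\mathcal B\subset\mathbb R+V$ of dimension $p$, and a response $\xi\in[0,1]$. Given $n\ge B^{O(1)}p^2/\gamma'$ independent samples, the following hold with probability at least $1-\gamma'$. Empirical second moments on $\mathcal B$ are within a factor $1\pm0.1$ of their expectations, and the least-squares fit satisfies $\|\hat U-\Pi_{\mathcal B}\xi\|^2\lesssim p/(n\gamma')$.*

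**Proof.** Let $\phi$ be the vector of functions in an orthonormal basis of $\mathcal B$, and let $\hat\Sigma$ be its empirical Gram matrix. By (5), $\mathbb E\|\hat\Sigma-I\|_{\mathrm F}^2\lesssim p^2/n$. The error in the coefficients is $\hat\Sigma^{-1}$ times the sample mean of $\phi\,(\xi-\Pi_{\mathcal B}\xi)$. This mean is centered, and its expected squared norm is $\lesssim p/n$, again by (5). Apply Markov's inequality twice. ∎

We also use the following consequence of Oliveira (2016, Theorem 1.1). Suppose that a $p$-dimensional space of random variables satisfies $\|P\|_4^2\le h\|P\|^2$. There is an absolute constant $c_0$ such that, with $n\ge c_0h^2(p+\log(2/\gamma'))$ samples and probability at least $1-\gamma'$, every $P$ in the space has empirical second moment at least $\|P\|^2/2$.

By Lemma 7(b), this applies to the span of the products of two elements of $\mathbb R+V$, which has dimension at most $(CW)^2$. With Lemma 8, it shows that with probability at least $1-\gamma/8$,

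$$0.9\nu\le\hat\nu\le1.1\nu,\qquad0.9s_k\le\hat s_k\le1.1s_k\quad(k\in\mathcal W),\qquad\hat q\ge q/2.\tag{13}$$

The last inequality holds between quadratic forms on symmetric tensors over $V$. It therefore passes to pseudo-expectations.

### C.2 The Subspace

*Feasibility.* For each class $y$, let $f_y$ be its indicator, scaled so that $\|X_0(f_y)\|=1$. Put $Z_y=Z_{f_y}$, as in (6). By Lemma 6(c) and (13), for large $K$ we have $\hat\nu(Z_y)\in[0.8,1.2]$ and $\hat s_k(Z_y)\ge0.9\delta$ for every worker $k$.

Write $X_0(f_y)^2=1+X_0(f')$, where $|f'|\lesssim1$. By (5), (6) and Lemma 7(b),

$$\|Z_y^2-1-Z_{f'}\|_4\lesssim S^{-1/2}.$$

Chebyshev's inequality gives $\hat q(Z_y)\le\eta/2$ for all $y$, with probability at least $1-\gamma/8$. Evaluation at each $Z_y$ is then feasible for (3), with slack.

*Running time.* The feasible set is bounded because of the constraint $\hat\nu\le3/2$. By the slack, it contains the evaluations at all points within an inverse-polynomial distance of $Z_y$. Their convex hull contains a ball of inverse-polynomial radius in the space of moments. The ellipsoid method therefore maximizes the concave objective to the required accuracy in polynomial time (Grötschel et al., 1988). If the events above fail, we stop at the same time limit and return any classifier. The remaining stages clearly take polynomial time.

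*Rigidity.* Let $V_*$ be the sum of $V_0$ and the spaces of the large sources, so that $\dim V_*\le d$. Put $s(Z)=\operatorname{dist}(Z,V_*)^2$. By (13), every feasible $\tilde{\mathbb E}$ satisfies $1/2\le\nu\le2$ and has $\tilde{\mathbb E}q\le2\eta$. It also satisfies $s\lesssim s_k$ for every node $k$:

- For node $0$ and the large sources, $s\le s_k$ by definition.
- For small sources, this is Lemma 6(b).
- For workers, it follows from $s_k\ge\delta/3$ and $s\le2$.

Theorem 2 gives $\tilde{\mathbb E}s\lesssim\sqrt\eta$.

*Rounding.* Let $\Sigma=\tilde{\mathbb E}[zz^\top]$ at the computed solution, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. On a subspace of $V$ of codimension at most $d$, we have $s=\nu\ge\hat\nu/2$. Thus all but $d$ eigenvalues of the positive semidefinite matrix of $s$ are at least $1/2$. The trace inequality gives, for large $A$,

$$\sum_{i>d}\sigma_i\le2\tilde{\mathbb E}s\le\lambda,\qquad\text{so}\qquad\sum_i\frac{\sigma_i}{\lambda+\sigma_i}\le d+1.$$

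Mix $\tilde{\mathbb E}$ with evaluation at $Z_y$, giving the latter weight $\theta=1/(2d+2)$. By the determinant lemma and $\log(1-x)\ge-2x$ on $[0,1/2]$, the objective increases by at least

$$-1+\log\big(1+\theta z_y^\top(\lambda I+\Sigma)^{-1}z_y\big).$$

The increase is at most one, so $z_y^\top(\lambda I+\Sigma)^{-1}z_y\le13(d+1)$. The squared $\hat\nu$-distance from $Z_y$ to $M$ is therefore at most $26(d+1)\lambda$. By (6) and linearity,

$$\operatorname{dist}(U,M)^2\lesssim\lambda\|U\|^2\qquad(U\in V_0).\tag{14}$$

### C.3 The Initial Classifier

We show that, with probability at least $1-\gamma/4$, the initial error is $\lesssim\lambda$.

If $r\ge1$, Lemma 8 and (14) give $\|\hat U_y-\mathbf 1\{Y=y\}\|^2\lesssim\lambda$ for all $y$. A mistake requires one of these differences to have magnitude at least $1/2$, so Markov's inequality applies.

If $r=0$, then $\dim M=\dim V_0$, so (14) also holds with the two spaces exchanged. With $\mu_y=\mathbb E[x(L)\mid Y=y]$, this gives $\mathbb E|x(L)-\mu_Y|^2\lesssim\lambda$.

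For $y\ne y'$, apply (14) to the centered version of $\mathbf 1\{Y=y\}-\mathbf 1\{Y=y'\}$. We obtain a score in $M$ of $\hat\nu$-norm at most $1.2$ whose conditional means at $y$ and $y'$ differ by at least $1.2$. Hence $|\mu_y-\mu_{y'}|\ge1$.

Call a task *good* if $|x(L)-\mu_Y|\le1/20$. A task is bad with probability $\lesssim\lambda$. By Chebyshev's inequality, with the required probability, less than a fraction $\delta/4$ of the batch is bad, and the good tasks of each class form a fraction at least $\delta/2$.

Every good point is then dense, and every dense point is within $3/20$ of some $\mu_y$. Consequently, exactly one center is selected near each $\mu_y$. The classifier is correct on every good task, up to a permutation, which we now fix.

### C.4 Refinement

Suppose the current classifier has error $\rho$, and put $\beta=\max(\rho,4/S)$. Apply Lemma 8 to a fresh batch with $\gamma'=\gamma/(2CR)$ for each class. Since $S\le CW$, each fitted function is within $S^{-1/2}$ of its population counterpart. Projection is a contraction, so (6) gives

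$$\|\hat U_y-\mathbf 1\{Y=y\}\|\le S^{-1/2}+\sqrt\rho+S^{-1/2}\le2\sqrt\beta.$$

The difference on the left belongs to $\mathbb R+\bar V$. If $\beta\le1/64$, its mean has magnitude at most $1/4$. By (5), the new error satisfies

$$\rho'\le2C\exp\big(-\delta/(64\beta)\big).$$

The right side is at most $\beta/2$ whenever $\beta$ is below a fixed inverse power of $B$. This holds initially by our choice of $A$ and $K$. Each round therefore replaces $\beta$ by at most $\max(\beta/2,4/S)$. After $R-1$ rounds we have $\beta=4/S$, and the last round gives error at most $2C\exp(-\delta S/256)$. The failure probabilities sum to at most $\gamma$. ∎

## Appendix D. Proof of Theorem 4

Let $P_y$ be the law of the labels given $Y=y$. Changing $Y$ from $2$ to $1$ changes the probability vector (1) by $c_{i0}\boldsymbol a_{i0}^\top(e_1-e_2)$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and regularity give

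$$\mathrm{KL}(P_1\|P_2)\le\delta^{-1}\sum_ic_{i0}^2|\boldsymbol a_{i0}^\top(e_1-e_2)|^2=2S/\delta.$$

The equality holds because, in both stated cases, each $\boldsymbol a_{i0}^\top$ acts on $F$ as a scalar. By the Bretagnolle–Huber inequality, $P_1(g\ne1)+P_2(g=1)\ge\frac12e^{-2S/\delta}$. Since $m_1,m_2\ge\delta$, the result follows. ∎

## Appendix E. Proof of Theorem 5

By Hoeffding's inequality and a union bound, all frequencies of the events $\{L_i=l,L_j=l',g(L)=y\}$ are within $O(\sqrt{\log(CW/\gamma)/n})$ of their probabilities, with probability at least $1-\gamma$. Replacing $g(L)$ by $Y$ changes each probability by at most the error in Theorem 3. The estimated quantities are $B^{O(1)}$-Lipschitz functions of these frequencies when all class frequencies are at least $\delta/2$. This condition holds unless $\zeta$ is so large that the claim is trivial.

Now suppose that copying is verbatim, and condition on $Y=y$. Assign every node, independently, a selected parent and an answer of its own. Compare $L_j$ with its counterpart $L'_j$ in a conditionally independent copy of the network, so that $\kappa_{ij}=\Pr(L_i=L_j)-\Pr(L_i=L'_j)$.

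Explore the chains from $i$ and $j$, always advancing the one at the larger node. Until they meet, they read the data of distinct nodes. The exploration therefore has the same law in both experiments. If the chains never meet above node $0$, the two agreement probabilities are equal. If they first meet at $k\ge1$, no data at nodes $1,\dots,k$ have been read, and the agreement probabilities are $1$ and $\sum_l\Pr(L_k=l\mid Y=y)^2$. Hence

$$\kappa_{ij}=\sum_{k\ge1}\Pr(\text{first meeting at }k)\Big(1-\sum_{y,l}m_y\Pr(L_k=l\mid Y=y)^2\Big).$$

The meeting probabilities sum to $H_{ij}$, and regularity places each factor in parentheses in $[\delta,1]$. ∎

## References

K. Balasubramanian, A. Podkopaev, and S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

B. Barak, J. Kelner, and D. Steurer. Rounding sum-of-squares relaxations. In *STOC*, 2014.

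L. Berti-Equille. Where is the truth when AI agents disagree? Dependence-aware belief propagation for unsupervised truth discovery. arXiv:2611.04805, 2026.

R.-D. Buhai, D. Mazzali, and W. Wrzos-Kaminska. Efficient recovery of latent coordinate structure from sparse observations of the hypercube. arXiv:2610.11741, 2026.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

Y. Dikstein, I. Dinur, Y. Filmus, and P. Harsha. Boolean functions on high-dimensional expanders. arXiv:1804.08155, 2018.

X. L. Dong, L. Berti-Equille, and D. Srivastava. Integrating conflicting data: The role of source dependence. *PVLDB*, 2, 2009.

X. L. Dong, L. Berti-Equille, Y. Hu, and D. Srivastava. Global detection of complex copying relationships between sources. *PVLDB*, 3, 2010.

Y. Filmus. Friedgut–Kalai–Naor theorem for slices of the Boolean cube. arXiv:1410.7834, 2014.

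E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 2002.

C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

S. Gordon, B. Mazaheri, Y. Rabani, and L. Schulman. Causal inference despite limited global confounding via mixture models. In *CLeaR*, 2023.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

R. Holley and T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3, 1975.

A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. In *AISTATS*, 2016.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

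M. Kleindessner and P. Awasthi. Crowdsourcing with arbitrary adversaries. In *ICML*, 2018.

Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman. Causal discovery in mixtures of populations. In *UAI*, 2026. arXiv:2311.07454.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

F. Parisi, F. Strino, B. Nadler, and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 111, 2014.

A. E. Raftery. A model for high-order Markov chains. *Journal of the Royal Statistical Society B*, 47, 1985.

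A. Rubinstein and M. Safra. Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. arXiv:1512.09045, 2015.

C. Song, K. Liu, and X. Zhang. Collusion detection and ground truth inference in crowdsourcing for labeling tasks. *Journal of Machine Learning Research*, 22, 2021.

J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*, 2016.

P. Varma, F. Sala, A. He, A. Ratner, and C. Ré. Learning dependency structures for weak supervision models. In *ICML*, 2019.

Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
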